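# The Exact Price of Bid Parity Against Budgeted Competitors

Claude

*Autonomous unpublished manuscript*

## Abstract

An advertiser that bids the same way on everyone can still reach a skewed audience, because its competitors pay more for some groups than for others. Livni Navon, Peale, Reingold and Shen showed that, against fixed prices, requiring parity in both bids and outcomes can be arbitrarily costly. We ask what can be guaranteed once the competitors have budgets. The advertiser holds a known share $b$ of the money in $n$ auctions for equally valued impressions, and the competitors are otherwise arbitrary.

We determine the answer up to $O(\sqrt{n\log n})$ impressions. In second-price auctions, group-blind bidding can guarantee a group with population share $\gamma$ a share $\gamma^{1/b}$ of the advertiser's impressions. It cannot guarantee more at any volume linear in $n$. In first-price auctions with announced winning bids, we find the full trade-off between volume and representation, and representation tends to $\gamma$ as volume decreases. We also find how far bids must depart from parity to achieve proportional representation at linear volume. For a group making up half the population, a second-price bidder needs bid probabilities that differ by a factor of $1/(2^b-1)$ between members and non-members. In first-price auctions any factor above 1 suffices.

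## 1 Introduction

Employers use online advertising to reach diverse applicants, and equal bids do not ensure that they succeed. A job ad may reach fewer women because other advertisers compete harder for them [15]. Bidding more on women can correct this, but an employer may be unable or unwilling to base its bids on a protected attribute.

Livni Navon et al. [17] frame the problem by separating *bid parity* from *outcome parity*. They show that requiring both can cost an unbounded factor in utility compared with requiring outcome parity alone. Their example fixes the competing prices in advance.

In a market, prices have to be sustained by someone. A competitor that keeps a job ad away from women must buy those impressions, and the employer's bids affect what they cost. This suggests a quantitative question:

> *How much representation can an advertiser guarantee while keeping bid parity, if it knows only how much money its competitors have?*

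The answer has a closed form, and it depends sharply on the auction format.

### 1.1 Contributions

Throughout, impressions have equal value, budgets are known, and first-price auctions announce the winning bid. The advertiser holds a share $b$ of the total budget. Bounds on impressions hold with high probability, up to lower-order terms.

**A strategy with bid parity.** We give a randomized strategy that never observes demographic information and wins any chosen fraction $q\le b$ of the auctions. Any given group with population share $\gamma$ receives at least an explicit share $L_q(\gamma)$ of these impressions, for every arrival order. In second-price auctions $L_q(\gamma)=\gamma^{1/b}$ (Sections 4.2 and 4.3).

**A matching competitor.** No strategy with bid parity guarantees more, even if memberships are independent and the strategy sees the whole past. An advertiser with a tenth of the money, spending for the largest guaranteed volume, can promise half the population 16.6% of its impressions in first-price auctions. In second-price auctions it can promise about 0.1% (Section 4.4).

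**The least disparity needed for proportional outcomes.** For one protected group with independent memberships, we extend both bounds to bid probabilities that may differ by a factor $\rho$, over an explicit range of volumes. This determines which $\rho$ permit proportional representation at linear volume (Section 4.4).

**Optimality of the first-price auction.** Suppose $m$ group-blind advertisers are all to receive the same convex guarantee. No deterministic monotone auction improves on the first-price guarantee for $b=1/m$, whatever its payments (Section 4.5).

## 2 Related Work

### 2.1 Fair Auctions and Fair Bidding

Dwork and Ilvento [7] observed that fair bids need not produce fair outcomes. One response is to redesign the auction [3, 5]. Another is to let bids depend on the group [18, 17]. Ghosh et al. [12] use randomized bids to buy a representative selection of impressions under a given price distribution.

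The closest result to ours is the unbounded gap of [17]. We know of no earlier determination of the representation that group-blind bids can guarantee against budgeted competitors.

### 2.2 Bidding Against Budgeted Opponents

Fikioris et al. [9] show that a bidder with budget share $b$ can win $bn-O(\sqrt n)$ auctions in either format. Their guarantee against an adversary concerns the number of wins.

Gorokh et al. [13] and Lin et al. [16] give utility guarantees for a first-price bidder with private random values. Csóka [6] analyzes the asymptotic value of the game between such a bidder and a budgeted adversary. For a fixed value function, the first-price case of our Lemmas 4 and 5 is a guarantee of this kind, and we claim no novelty for it. In our problem the information is reversed: the opponent knows which impressions matter, and the bidder may not use that knowledge.

Several of our tools are classical:

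- Randomization by an uninformed bidder, with bids derived from an indifference condition, appears in Engelbrecht-Wiggans et al. [8].
- Our pacing rule is proportional betting [14], in the spirit of strategies for poorman bidding games [1].
- We combine constraints using Hedge [10].
- Section 4.5 uses the counting argument behind Border's inequalities [2].

## 3 Motivation

### 3.1 Can Equal Bids Protect a Group?

**Example 1.** Members and non-members of a group alternate in a sequence of second-price auctions. An employer with budget 100 bids 1 on everyone until its money runs out, and wins ties. A retailer with budget 300 bids 2 on members and 1 on non-members. After 200 auctions the employer has spent everything and reached no member. The retailer has spent 100.

The retailer succeeds because it knows the employer's bid. Suppose instead that the employer draws each bid at random, still without looking at the individual. To block the high bids on members, the retailer must bid high on all members. To drain the employer, it must risk buying non-members as well.

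Here $b=1/4$. Our results show that in a long campaign the employer can guarantee members $1/16$ of its impressions, and that against random arrivals it cannot guarantee more. With first-price auctions it can guarantee them about 19% at the same volume.

## 4 Bid Parity Against Budgeted Competitors

### 4.1 Setup

Individuals $I=\{1,\dots,n\}$ arrive one at a time, where $n\ge 9$. The advertiser has budget $B>0$, and its competitors together have budget $C>0$. The numbers $n,B,C$ are known, and neither side's total payments may exceed its budget. Let
$$b=\frac{B}{B+C},\qquad \kappa=\frac BC=\frac b{1-b}.$$
We treat the competitors as one player, the *market*. Round $i$ proceeds as follows.

1. The market chooses the group memberships of individual $i$ and the highest competing bid $c_i\ge0$, with $c_i=0$ if nobody bids. These choices may be random and may depend on the entire past.
2. Without seeing $c_i$, the advertiser abstains or submits a bid $s_i\ge 0$. It wins if $s_i\ge c_i$.
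3. In a first-price auction, the winner pays its bid, which is announced. In a second-price auction, the advertiser pays $c_i$ if it wins, and the market pays at least $s_i$ if the advertiser bids and loses.

The advertiser learns whether it won and what it paid. Its *yield* $S\subseteq I$ is the set of individuals it wins, and its *volume* is $|S|/n$. For a group $g\subseteq I$, write $g_i=\mathbf 1[i\in g]$. As in [17], a representation constraint asks for $|S\cap g|\ge\mu|S|$.

**Definition 2.** Fix a group $g$ and condition on the past. Let $H_1$ and $H_0$ be the distributions of the next bid on a member and on a non-member, with missing mass representing abstention. A strategy has *disparity at most $\rho$* if always
$$H_0/\rho\le H_1\le\rho H_0$$
as measures. It has *bid parity* if this holds with $\rho=1$.

The strategies with bid parity in [17] repeat a single bid until the budget runs out. Definition 2 includes them, and also allows random bids and pacing.

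No strategy guarantees a volume above $b+o(1)$, since the market can secure its own share of the wins [9]. We therefore consider volumes $q\in(0,b]$.

### 4.2 The Representation Curve

For $\theta\in(0,1]$, define the *win curve* by $w_\theta(u)=0$ for $u>\theta$ and, for $0\le u\le\theta$,
$$w_\theta(u)=\begin{cases}(1-u)^{1/\kappa}&\text{(first price)},\\ 1-(u/\theta)^{\kappa}&\text{(second price)}.\end{cases}$$
Given $q$, choose $\theta$ so that $\int_0^1w_\theta=q$. This means $\theta=1-(1-q/b)^b$ for first price and $\theta=q/b$ for second price. The *representation curve* is
$$L_q(\gamma)=\frac1q\max_{0\le h\le1}\int_0^h\bigl(w_\theta(u)-(1-\gamma)\bigr)\,du.\tag{1}$$
The maximum is obtained by integrating over the set where the integrand is positive. For second-price auctions this gives
$$L_q(\gamma)=\gamma^{1/b}.\tag{2}$$
For first-price auctions, put $q_\gamma=b\bigl(1-(1-\gamma)^{1/(1-b)}\bigr)$. Then
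$$L_q(\gamma)=\begin{cases}1-(1-\gamma)\,\dfrac{1-(1-q/b)^b}{q}& q\le q_\gamma,\\[2ex] \dfrac{\gamma-q_\gamma/\kappa}{q}& q\ge q_\gamma.\end{cases}\tag{3}$$

### 4.3 A Strategy Achieving the Curve

Our algorithm takes a finite collection $G$ of *visible* groups, whose memberships it sees before bidding. It learns nothing about any other group. With $G=\{I\}$ it has bid parity for every group.

**Theorem 3.** *Fix either format, $q\in(0,b]$ and $\delta\in(0,1)$. Algorithm 1 never exceeds its budget. For every market and every additional group $f$, whose memberships are chosen in step 1, the following hold with probability at least $1-\delta$ for all nonempty $g\in G$:*
$$\bigl||S\cap g|-q|g|\bigr|\le\Delta,\tag{4}$$
$$|S\cap g\cap f|\ \ge\ q|g|\,L_q\!\left(\frac{|g\cap f|}{|g|}\right)-\Delta.\tag{5}$$
*Here $\Delta=O\bigl(\sqrt{n\log(n|G|/\delta)}\bigr)$, with an absolute constant.*

Taking $q=b$ and $I\in G$ gives our benchmark. If bids may depend on the groups, then (4) provides proportional representation at the largest volume that can be guaranteed. The shortfall of $L_q(\gamma)$ from $\gamma$ is therefore due to bid parity.

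The algorithm gives each individual a secret uniform priority $U_i$ and bids more when $U_i$ is small. For every $h$, it ensures about $n\int_0^h w_\theta$ or more wins among the individuals with $U_i\le h$. Only about $h(1-\gamma)n$ of those individuals lie outside a group of size $\gamma n$. The remaining wins must be inside the group, which explains (1).

Two lemmas make this work. For a non-increasing step function $v:[0,1]\to[-1,1]$, write $v^+=\max(v,0)$ and define
$$z(u)=\begin{cases}\dfrac1\kappa\displaystyle\int_0^1t^{1/\kappa}\,v^+\bigl(1-(1-u)t\bigr)\,dt&\text{(first price)},\\[2ex] \displaystyle\int_0^1t^\kappa\, v(ut)\,dt&\text{(second price)}.\end{cases}\tag{6}$$
The function $z$ is non-increasing, and $|z|\le1/(1+\kappa)$. To *play $v$ at scale $\lambda>0$ with priority $U$* is to bid $\lambda z(U)$ if this is positive, and to abstain otherwise.

Let $y$ indicate a win against the competing bid $c$. The *balance* of the round is
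$$Y=\begin{cases}-(\text{own payment})/\lambda& y=1,\\ \kappa\min\{c/\lambda,\,1/(1+\kappa)\}& y=0,\ \text{first price},\\ \kappa\, z(U)^+& y=0,\ \text{second price}.\end{cases}$$
Thus $|Y|\le1$, and when $y=0$ the other side pays at least $\lambda Y/\kappa$.

**Lemma 4.** *Let $U$ be uniform on $[0,1]$. For every $c\ge0$ and $\theta\in(0,1]$, whether ties are all won or all lost,*
$$\mathbb E[v(U)y+Y]\ge\int_0^1v\,w_\theta.$$

**Lemma 5.** *Let $\eta=\sqrt{\ln n/n}$ and $Z_0=B/n$. Suppose a bidder plays arbitrary functions $v_i$, with arbitrary priorities, at the scales*
$$\lambda_i=\eta Z_{i-1},\qquad Z_i=Z_{i-1}+\lambda_i\bigl(Y_i-Y_i^+/n\bigr).$$
*If the other side spends at most $C$, then no bid exceeds the bidder's remaining budget, and $\sum_iY_i\le2\sqrt{n\ln n}+1$.*

Algorithm 1 appears in Appendix A and the proofs in Appendix B.

### 4.4 A Matching Competitor and Approximate Parity

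Suppose each individual belongs to $g$ with probability $\gamma\in(0,1)$, independently of the past. Both sides may see this membership before bidding. The advertiser may also use the entire past, and is restricted only by its budget and its disparity.

One way to use disparity $\rho$ is to keep every member, keep each non-member with probability $1/\rho$, and bid blindly on those kept. The fraction kept and the group's share of it are
$$\tau=\gamma+\frac{1-\gamma}\rho,\qquad\hat\gamma=\frac\gamma\tau.$$
This is optimal at every volume it can reach.

**Theorem 6.** *Fix either format, $\rho\ge1$ and $0<q\le\tau b$, and let $\mu^*=L_{q/\tau}(\hat\gamma)$.*

*(a) Some strategy with disparity at most $\rho$ ensures, against every market and with probability at least $1-1/n$,*
$$|S|=qn\pm O(\sqrt{n\log n}),\qquad|S\cap g|\ge\mu^*|S|-O(\sqrt{n\log n}).$$

*(b) There is a single competitor with budget $C$ such that every strategy with disparity at most $\rho$ has, with probability at least $1-1/n$,*
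$$|S\cap g|\le\mu^*|S|+(qn-|S|)^++O(\sqrt{n\log n}).$$
*In second-price auctions the term $(qn-|S|)^+$ can be omitted.*

For $\rho=1$ we have $\tau=1$ and $\hat\gamma=\gamma$, so the theorem covers every volume $q\le b$. The competitor uses the same two lemmas as the advertiser, but reserves its best priorities for members of $g$.

Call $(q,\mu)$ *attainable* if there are strategies that ensure $|S|\ge qn-o(n)$ and $|S\cap g|\ge\mu|S|-o(n)$ with probability $1-o(1)$, uniformly over markets.

**Corollary 7.** *For $0<q\le\tau b$, the pair $(q,\mu)$ is attainable with disparity at most $\rho$ if and only if $\mu\le L_{q/\tau}(\hat\gamma)$. Proportional representation, $\mu=\gamma$, is attainable for some $q>0$ if and only if*
$$\rho>1\quad\text{(first price)},\qquad\qquad\rho\ge\frac{\gamma^{-1}-1}{\gamma^{-b}-1}\quad\text{(second price)}.$$

### 4.5 Extension to Other Auctions

Could a platform help group-blind advertisers by choosing a third format? Call an auction *deterministic and monotone* if it has these properties:

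- There is at most one winner, determined by the history and the current bids.
- A bidder who abstains does not win.
- A winner who raises its bid still wins.

Payments are unrestricted. As before, group memberships may be correlated with the competing bids.

**Theorem 8.** *Consider such an auction with $m\ge2$ advertisers. Let $\Lambda:[0,1]\to[0,1]$ be convex and non-decreasing, with $\Lambda(1)=q>0$. Suppose each advertiser has a strategy that ignores group memberships and ensures*
$$\mathbb E|S\cap f|\ge n\,\mathbb E\,\Lambda(|f|/n)-o(n),$$
*uniformly over groups $f$ and over the behavior of the others. Then $q\le1/m$, and $\Lambda(\gamma)\le qL_q(\gamma)$ for all $\gamma\in(0,1)$, where $L_q$ is the first-price curve (3) with $b=1/m$.*

By Theorem 3, first-price auctions with equal budgets attain this bound.

## 5 Numerical Values

The table evaluates our formulas for $\gamma=1/2$. The middle columns give the largest share of the yield that can be guaranteed to the group under bid parity.

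| Budget share $b$ | Second price, any $q\le b$ | First price, $q=b$ | First price, $q=b/5$ | Second-price disparity needed for 50% |
|---|---|---|---|---|
| 0.5 | 25.0% | 25.0% | 47.2% | 2.4 |
| 0.2 | 3.1% | 18.2% | 45.4% | 6.7 |
| 0.1 | 0.1% | 16.6% | 44.8% | 13.9 |
| $\to0$ | $\to0$ | 15.3% | 44.2% | $\sim1/(b\ln2)$ |

Suppose members must be reached at four fifths of the rate of non-members, so that $\mu=4/9$. In first-price auctions, a very small advertiser can guarantee this with bid parity while keeping about 19% of its benchmark volume. In second-price auctions, it can do so at positive volume only if $b\ge\ln2/\ln(9/4)\approx0.85$.

## 6 Discussion

With known prices and unconstrained bids, the two formats lead to the same optimization problem [17]. Under bid parity and budgeted competition they behave very differently for small advertisers. In a first-price auction, a competitor pays its high bid even when the advertiser abstains. In a second-price auction, a lone competitor pays nothing in those rounds. Bidding rarely therefore helps only in the first format.

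Our guarantees are worst-case, and competitors who bid against each other may leave the advertiser better off. For $\rho>1$ we have not determined the trade-off at volumes between $\tau b$ and $b$. We also do not claim that the error term is optimal. Unequal values, click-through rates and approximate parity for several intersecting groups remain to be studied.

## References

1. G. Avni, T. Henzinger, R. Ibsen-Jensen. Infinite-duration poorman-bidding games. WINE 2018.
2. K. Border. Implementation of reduced form auctions: a geometric approach. *Econometrica*, 1991.
3. L. E. Celis, A. Mehrotra, N. Vishnoi. Toward controlling discrimination in online ad auctions. arXiv:1901.10450.
4. N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
5. S. Chawla, C. Ilvento, M. Jagadeesan. Multi-category fairness in sponsored search auctions. arXiv:1906.08732.
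6. E. Csóka. A 1.283 price-of-anarchy bound for the repeated virtual first-price auction. arXiv:2609.05499.
7. C. Dwork, C. Ilvento. Fairness under composition. ITCS 2019.
8. R. Engelbrecht-Wiggans, P. Milgrom, R. Weber. Competitive bidding and proprietary information. *Journal of Mathematical Economics*, 1983.
9. G. Fikioris, R. Kleinberg, Y. Kolumbus, Y. Mansour, É. Tardos. Robust temporal guarantees in budgeted sequential auctions. arXiv:2602.17916.
10. Y. Freund, R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *JCSS*, 1997.
11. W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
12. A. Ghosh, P. McAfee, K. Papineni, S. Vassilvitskii. Bidding for representative allocations for display advertising. arXiv:0910.0880.
13. A. Gorokh, S. Banerjee, K. Iyer. The remarkable robustness of the repeated Fisher market. EC 2021.
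14. J. Kelly. A new interpretation of information rate. *Bell System Technical Journal*, 1956.
15. A. Lambrecht, C. Tucker. Algorithmic bias? An empirical study of apparent gender-based discrimination in the display of STEM career ads. *Management Science*, 2019.
16. D. Lin, D. Hall, G. Fikioris, S. Banerjee, É. Tardos. Online resource sharing: better robust guarantees via randomized strategies. arXiv:2505.13824.
17. I. Livni Navon, C. Peale, O. Reingold, J. H. Shen. Bidding strategies for proportional representation in advertisement campaigns. FORC 2023.
18. M. Nasr, M. Tschantz. Bidding strategies with gender nondiscrimination constraints for online ad auctions. arXiv:1909.02156.

## A The Bidding Algorithm

For each $g\in G$ there is a *test* $(g,h)$ for every $h\in\{1/n,2/n,\dots,1\}$, and one further test $(g,-)$. There are $N=|G|(n+1)$ tests in all. In round $i$ their value functions are
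$$v_{(g,h),i}(u)=g_i\mathbf 1[u\le h],\qquad v_{(g,-),i}(u)=-g_i.$$

**Algorithm 1.** Given $n,B,C,q,G$, choose $\theta$ as in Section 4.2. For $i=1,\dots,n$:

1. Give test $e$ the probability $p_{e,i}\propto\exp\bigl(\sqrt{2\ln N/n}\,\sum_{j<i}d_{e,j}\bigr)$.
2. Draw a fresh uniform priority $U_i$. Play $v_i=\sum_ep_{e,i}v_{e,i}$ at the scale $\lambda_i$ of Lemma 5.
3. Observe the win indicator $y_i$ and the balance $Y_i$. For each test, record the deficit
$$d_{e,i}=\int_0^1v_{e,i}\,w_\theta-v_{e,i}(U_i)y_i\in[-1,1].$$

The analysis uses two standard facts.

*Hedge* [4, Theorem 2.2, rescaled]. For any numbers $d_{e,i}\in[-1,1]$, the weights above satisfy
$$\max_e\sum_id_{e,i}\le\sum_i\sum_ep_{e,i}d_{e,i}+\sqrt{2n\ln N}.$$

*Azuma–Hoeffding* [11]. If $|X_i|\le2$ and each $X_i$ has non-positive conditional mean given the past, then $\sum_{i\le n}X_i\le\sqrt{8n\ln(1/\delta)}$ with probability at least $1-\delta$.

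## B Proofs

### Proof of Lemma 4

By scaling, take $\lambda=1$. Since $z$ is non-increasing, the winning priorities form an initial interval. Let $\ell$ be its length.

*First price.* A change of variables in (6) gives
$$\kappa(1-u)^{1+1/\kappa}z(u)=\int_u^1(1-t)^{1/\kappa}v^+(t)\,dt.$$
So $z$ is continuous on $[0,1)$, and apart from finitely many points
$$\kappa(1-u)z'(u)=(1+\kappa)z(u)-v^+(u).\tag{7}$$

Every $u>\ell$ loses, so $z(u)\le c$. By continuity $z(\ell)\le c$ if $\ell<1$. Also $z(u)\le v^+(u)/(1+\kappa)$, so $v=v^+$ at every winning priority. Hence
$$\mathbb E[v(U)y+Y]\ge F(\ell),\qquad F(\ell):=\int_0^\ell(v^+-z)+\kappa(1-\ell)z(\ell).$$
The function $F$ is continuous on $[0,1]$. By (7), its derivative vanishes apart from finitely many points. Therefore
$$F(\ell)=\kappa z(0)=\int_0^1v^+w_1\ge\int_0^1v\,w_\theta,$$
where the last step uses $0\le w_\theta\le w_1$.

*Second price.* Now $u^{1+\kappa}z(u)=\int_0^ut^\kappa v(t)\,dt$. So $z$ is continuous on $(0,1]$, and $(uz)'=v-\kappa z$ apart from finitely many points. For every $a\in(0,1]$,
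$$\kappa\int_0^az=\int_0^av-az(a)=\int_0^av(t)\bigl(1-(t/a)^\kappa\bigr)\,dt.\tag{8}$$

Every $u<\ell$ wins, so $z(u)>0$ and $z(u)\ge c$. By continuity $z(\ell)\ge c$ if $\ell>0$. Using (8) first with $a=\ell$ (when $\ell>0$) and then with $a=\theta$,
$$\mathbb E[v(U)y+Y]=\int_0^\ell v-\ell c+\kappa\int_\ell^1z^+\ \ge\ \kappa\int_0^1z^+\ \ge\ \kappa\int_0^\theta z=\int_0^1v\,w_\theta.\qquad∎$$

### Proof of Lemma 5

Put $\tilde Y_i=Y_i-Y_i^+/n\in[-1,1]$, so that $Z_i=Z_{i-1}(1+\eta\tilde Y_i)$. Since $n\ge9$, we have $\eta\le1/2$, and every $Z_i$ is positive.

Let $P_i$ and $Q_i$ be the total payments of the bidder and of the other side through round $i$. By the definition of the balance, and since $\kappa Q_i\le\kappa C=B$,
$$Z_i\le B/n-P_i+(1-1/n)\kappa Q_i\le B-P_i.$$
The bid in round $i$ is therefore at most $\lambda_i\le Z_{i-1}\le B-P_{i-1}$.

The same inequality gives $Z_n\le nZ_0$. Since $\ln(1+t)\ge t-t^2$ for $|t|\le1/2$,
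$$\ln n\ge\sum_i\ln(1+\eta\tilde Y_i)\ge\eta\Bigl(\sum_iY_i-1\Bigr)-\eta^2n.$$
Substituting the value of $\eta$ finishes the proof. ∎

### Proof of Theorem 3

The budget claim is Lemma 5. Let
$$\bar d_i=\sum_ep_{e,i}d_{e,i}=\int_0^1 v_iw_\theta-v_i(U_i)y_i.$$
Condition on the past and on the market's move in round $i$. The priority $U_i$ is still uniform, so by Lemma 4 the variable $\bar d_i-Y_i$ has non-positive mean. Combining Azuma–Hoeffding, Lemma 5 and the Hedge bound, with probability at least $1-\delta/2$,
$$\sum_id_{e,i}\le\Delta_0\quad\text{for every test }e,\tag{9}$$
where $\Delta_0=O\bigl(\sqrt{n\log(n|G|/\delta)}\bigr)$. The tests $(g,1)$ and $(g,-)$ give the two sides of (4).

Memberships are fixed before $U_i$ is drawn. By Azuma–Hoeffding and a union bound, after enlarging $\Delta_0$ by a constant factor, with probability at least $1-\delta/2$ every test $(g,h)$ satisfies
$$\bigl|\{i\in g\setminus f:U_i\le h\}\bigr|\le h|g\setminus f|+\Delta_0.$$
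By (9), at least $|g|\int_0^hw_\theta-\Delta_0$ individuals in $S\cap g$ have $U_i\le h$. Subtracting,
$$|S\cap g\cap f|\ge|g|\int_0^hw_\theta-h|g\setminus f|-2\Delta_0.\tag{10}$$
The right side is $n$-Lipschitz in $h$. So (10) holds for all $h\in[0,1]$ with a further loss of at most 1. Maximizing over $h$ and using (1) gives (5). ∎

### Proof of Theorem 6

Throughout, $E$ denotes a term of order $O(\sqrt{n\log n})$ that may change from line to line. Each part uses a constant number of probabilistic bounds, whose failure probabilities we take to sum to at most $1/n$.

**Part (a).** Let $K$ contain every member, and each non-member independently with probability $1/\rho$. Run Algorithm 1 with $G=\{K\}$ and rate $q/\tau\le b$.

Outside $K$ we have $v_i=0$, so the algorithm abstains. Inside $K$ its bid does not depend on $g_i$. Thus $S\subseteq K$ and $H_0=H_1/\rho$.

Membership in $K$ is decided before $U_i$, so Theorem 3 applies with $f=g$. We also have $|K|=\tau n\pm E$ and $|K\setminus g|=\tau(1-\hat\gamma)n\pm E$. Substituting in (4) and (10) gives $|S|=qn\pm E$ and $|S\cap g|\ge qn\mu^*-E$, as required.

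**Part (b): the competitor.** The competitor uses (6) and Lemma 5 with $B$ and $C$ exchanged. Its budget ratio is $\kappa'=1/\kappa$, so $1/(1+\kappa')=b$. It plays the same function $v$, chosen below, in every round. It draws its priority $U_i$ uniformly from $[0,\hat\gamma]$ for a member and uniformly from $(\hat\gamma,1]$ for a non-member.

Let $y_i$ and $Y_i$ now be the competitor's win indicator and balance. Let $w'$ be its win curve with $\theta=1$, and let $x_i$ indicate that the advertiser wins. Define
$$D_i=v(U_i)x_i-Y_i,\qquad V=\int_0^1v\,(1-w').$$

Fix the past. For an action $a$ of the advertiser, either a bid or abstention $\bot$, let $D^1(a)$ and $D^0(a)$ be the expectations of $D_i$ on a member and on a non-member. For each format we will verify:

- **(i)** $v(U_i)x_i\le v(U_i)(1-y_i)$ almost surely;
- **(ii)** $D^0(a)\le0$ for every $a$, and $D^0(\bot)=0$.

Mixing the two priority distributions with weights $\hat\gamma$ and $1-\hat\gamma$ gives the uniform distribution. Apply Lemma 4 to the competitor, with ties lost and with $c=0$ when $a=\bot$. Together with (i), it gives
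$$\hat\gamma D^1(a)+(1-\hat\gamma)D^0(a)\le V\quad\text{for every }a.\tag{11}$$

Let $A_1,A_0$ be the distributions of the advertiser's action, including abstention, on a member and on a non-member. By (ii) and $H_0\ge H_1/\rho$, we have $\int D^0\,dA_0\le\rho^{-1}\int D^0\,dA_1$. Since $\gamma=\tau\hat\gamma$ and $(1-\gamma)/\rho=\tau(1-\hat\gamma)$,
$$\mathbb E[D_i\mid\text{past}]\le\tau\int\bigl(\hat\gamma D^1+(1-\hat\gamma)D^0\bigr)\,dA_1\le\tau V.$$
Azuma–Hoeffding and Lemma 5 now yield
$$\sum_iv(U_i)x_i\le\tau Vn+E.\tag{12}$$

**Second price.** Take $v(u)=\mathbf 1[u\le\hat\gamma]-\mu^*$, where $\mu^*=\hat\gamma^{1/b}$. By (6),
$$z(u)=b\bigl(\min\{1,\hat\gamma/u\}^{1/b}-\mu^*\bigr).$$
This is positive for $u<1$, so the competitor almost surely bids. Hence $x_i=1-y_i$, which gives (i). Moreover,
$$V=\int_0^1v(u)u^{\kappa'}du=z(1)=0.$$

Consider a member. If the advertiser loses, $D_i$ is the competitor's scaled payment, which is non-negative. If the advertiser wins, then
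$$D_i=(1-\mu^*)(1-\kappa'b)=b(1-\mu^*)\ge0.$$
So $D^1\ge0$, and (11), which used only (i), gives $D^0\le0$. If the advertiser abstains, the competitor wins and pays nothing, so $D^0(\bot)=0$. This proves (ii).

Inequality (12) now reads $|S\cap g|-\mu^*|S|\le E$, as claimed.

**First price.** Let $r=q/\tau$ and $\theta=1-(1-r/b)^b$. Take
$$v(u)=\mathbf 1[u\le\sigma],\qquad\sigma=\min\{\hat\gamma,\ 1-(1-\theta)^{1/\kappa}\}.$$
Property (i) holds because $v\ge0$. The competitor abstains when $U_i>\sigma$, and in particular on every non-member. There $D_i=-Y_i\le0$, with equality if the advertiser abstains. This proves (ii). Since $w'(u)=(1-u)^\kappa$,
$$V=\sigma-(1-b)\bigl(1-(1-\sigma)^{1+\kappa}\bigr).$$

Split $S$ into $S_1,S_2,S_3$ according to whether $U_i$ lies in $[0,\sigma]$, $(\sigma,\hat\gamma]$ or $(\hat\gamma,1]$. Then $S\cap g=S_1\cup S_2$, and (12) says $|S_1|\le\tau Vn+E$.

When $U_i>\sigma$, every bid wins. Writing $|H|$ for total mass, we have, given the past,
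$$\Pr[i\in S_2]=\tau(\hat\gamma-\sigma)|H_1|,\qquad\Pr[i\in S_3]=(1-\gamma)|H_0|\ge\tau(1-\hat\gamma)|H_1|.$$
Put $\alpha=(1-\hat\gamma)/(1-\sigma)\in(0,1]$. Then $\alpha\Pr[i\in S_2]\le(1-\alpha)\Pr[i\in S_3]$, so Azuma–Hoeffding gives $\alpha|S_2|\le(1-\alpha)|S_3|+E$. Consequently
$$|S\cap g|\le\alpha|S_1|+(1-\alpha)|S|+E\le\frac{\alpha V}{r}\,qn+(1-\alpha)|S|+E.\tag{13}$$

We claim that $\alpha V/r+1-\alpha=\mu^*$.

- If $r\ge q_{\hat\gamma}$, then $\sigma=\hat\gamma$, $\alpha=1$ and $V=\hat\gamma-q_{\hat\gamma}/\kappa$. The claim is the second case of (3).
- If $r<q_{\hat\gamma}$, then $(1-\sigma)^\kappa=1-\theta$ and $r=b\bigl(1-(1-\sigma)^{1+\kappa}\bigr)$. Hence $r-V=(1-\sigma)\theta$, and $\alpha V/r+1-\alpha=1-(1-\hat\gamma)\theta/r$. This is the first case of (3).

The right side of (13) therefore equals $\mu^*|S|+(\alpha V/r)(qn-|S|)+E$. Since $0\le\alpha V/r\le\mu^*\le1$, part (b) follows. ∎

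### Proof of Corollary 7

The first statement follows from the two parts of Theorem 6. Attainability is preserved when $q$ decreases, so for the second statement it suffices to consider small $q$.

For second price, the condition is $\hat\gamma\ge\gamma^b$. Since $\hat\gamma/(1-\hat\gamma)=\rho\gamma/(1-\gamma)$, this is the stated inequality.

For first price and small $r=q/\tau$, we have $L_r(\hat\gamma)=1-(1-\hat\gamma)\theta/r$, where $r=\int_0^\theta(1-u)^{1/\kappa}du$. The ratio $\theta/r$ exceeds 1 and tends to 1 as $r\to0$. So $L_r(\hat\gamma)$ is below $\hat\gamma$ and tends to it. It reaches $\gamma$ exactly when $\hat\gamma>\gamma$, that is, when $\rho>1$. ∎

### Proof of Theorem 8

Let all $m$ advertisers run their strategies with independent coins. Taking $f=I$ and summing their guarantees gives $q\le1/m$.

Given the entire past, the $m$ actions in a round are independent. Order abstention below all bids, and write the action of advertiser $a$ as a non-increasing function of a uniform variable $U_{a,i}$, with these variables independent. By monotonicity, given the others' actions, the values of $U_{a,i}$ for which $a$ wins form an initial interval. Call its length $\ell_{a,i}$.

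Fix $h\in[0,1]$ and let $f_a=\{i:\ell_{a,i}<h\}$. Membership depends only on the past and the competing bids, so the guarantee of $a$ applies to $f_a$. Its yield $S_a$ satisfies
$$\mathbb E\bigl[|S_a\cap f_a|+h(n-|f_a|)\bigr]=\sum_i\mathbb E\min(\ell_{a,i},h)=\sum_i\Pr[a\text{ wins }i,\ U_{a,i}\le h].$$
The left side is at least $nR(h)-o(n)$, where $R(h)=\inf_{t\in[0,1]}\{\Lambda(t)+h(1-t)\}$.

Each round has at most one winner, and some $U_{a,i}$ is at most $h$ with probability $1-(1-h)^m$. Summing over $a$ and letting $n\to\infty$,
$$R(h)\le\frac{1-(1-h)^m}m=\int_0^h(1-u)^{m-1}du.\tag{14}$$

Fix $\gamma\in(0,1)$ and a subgradient $h\ge0$ of $\Lambda$ at $\gamma$. Then $t=\gamma$ minimizes $\Lambda(t)+h(1-t)$. Let $w_\theta$ be the first-price curve for $b=1/m$ and volume $q$, so that $1/\kappa=m-1$.

If $h\le\theta$, then (14) gives $\Lambda(\gamma)\le\int_0^h\bigl(w_\theta-(1-\gamma)\bigr)$.

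If $h>\theta$, comparison with $t=1$ gives
$$\Lambda(\gamma)\le q-h(1-\gamma)\le\int_0^\theta\bigl(w_\theta-(1-\gamma)\bigr).$$

In both cases (1) gives $\Lambda(\gamma)\le qL_q(\gamma)$. ∎
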